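# Path Invariance with Positive Thrusts near Relaxed Hover for Off-Center Points of a Quadrotor under Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which point of a quadrotor with one failed rotor can be kept exactly on a path when the surviving rotors can only push. The vehicle is axisymmetric and has linear rotational drag. Its center of mass is a poor choice, since on a horizontal line it can neither start nor stop while the vehicle keeps spinning. We use instead the points on the spin axis of a relaxed hover, chosen to satisfy the thrust limits strictly and one explicit inequality. For all but finitely many of these points, a static feedback makes any smooth closed or straight path without vertical tangents invariant and locally exponentially stable. Gentle speed commands are followed with a small error, and all three thrusts stay strictly within their limits. For hovers tilted moderately in the plane of the failed arm, the speed can also be followed exactly if and only if the point lies above a critical height, which we give in closed form. The feedback results are local about the spinning motion and do not cover the spin-up after the failure.

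## I. Introduction

A quadrotor that loses a rotor can stay airborne by spinning. Al Lawati and Akhtar [1] require more of it: the vehicle should remain exactly on a prescribed geometric path. They achieve this *path invariance* for the center of mass (CoM) by quasi-static feedback, following the dynamic designs of [2], [3]. The design has since been extended to a slung payload [4]. These controllers invert the dynamics without restricting the sign of the individual thrusts, and [4] notes that nonnegativity has to be checked separately.

The restriction matters. When the CoM is at rest, the rotor opposite the failed one produces exactly zero thrust, so arbitrarily gentle maneuvers can ask it to pull. A mission, however, often concerns a sensor or a tool rather than the CoM. We therefore ask whether path invariance can be realized with positive thrusts at some *other* point of the airframe, and where such points lie.

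Mueller and D'Andrea [5] introduced relaxed hovers, in which the vehicle spins, possibly tilted, while its CoM describes a small circle. They stabilized these motions with positive thrusts. Later controllers use geometric tracking [6], incremental inversion with a redefined attitude output [7], and constrained predictive control [8]. These works do not prove path invariance under thrust limits.

We borrow three ideas. Moving the output away from the CoM is classical for thrust-vectored vehicles [9] and remains in use [10]. Stabilizing internal dynamics through the motion along a path is due to [11], [12]. Gramian feedback for time-varying systems appears in [13]. To our knowledge, the zero dynamics of spin-axis points after a rotor failure have not been studied. The contributions are as follows.

1. A static feedback that achieves local path invariance with strictly positive, unsaturated thrusts for all but finitely many points on the spin axis of a suitable hover (Theorem 1). It covers gentle motion on closed or straight paths without vertical tangents, whichever way they turn. A suitable hover exists whenever the vehicle has a hover, in the sense of Section II, strictly within its thrust limits (Lemma 1).
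2. A necessary and sufficient height condition for exact speed assignment, valid over an explicit range of tilts in the plane of the failed arm (Theorem 2).

Section II gives the model and Section III states the problem. The feedback is constructed in Section IV and analyzed in Section V. Section VI evaluates the formulas for the vehicle of [1], and Section VII concludes.

*Notation.* The natural basis of $\mathbb R^3$ is $\{e_1,e_2,e_3\}$, and $\hat a b=a\times b$. A prime denotes differentiation with respect to arc length. A bar marks a value at hover, and the prefix $\delta$ marks a first-order deviation from it. The positive constants $c$ and $M$ may change from line to line.

## II. Modeling

We use the model of [1]. The CoM position $p$ is expressed in a north-east-down frame, $R\in\mathrm{SO}(3)$ is the attitude, and $\Omega$ is the body angular velocity. Then

$$
\ddot p=ge_3-\frac um Re_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=\tau-\Omega\times J\Omega-kJ\Omega. \tag{1}
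$$

Here $u$ and $\tau$ are produced by the rotors, and we read the term with $k>0$ as drag. We assume $J=\mathrm{diag}(J_1,J_1,J_3)$ with $\mu:=(J_3-J_1)/J_1\in(0,1]$. The upper bound holds for every rigid body.

Rotor 2 has failed. The remaining thrusts $f=(f_1,f_3,f_4)$ lie in $[0,f_{\max}]$ and give

$$
u=f_1+f_3+f_4,\qquad \tau=\big(\ell f_4,\ \ell(f_3-f_1),\ c_d(f_1+f_3-f_4)\big), \tag{2}
$$

where $\ell$ is the arm length and $c_d$ is the drag-to-thrust ratio. Put $c_1=\ell/2$, $c_2=\ell/(2c_d)$ and $w=(1,0,c_2)$. The linear map (2) is a bijection from $\mathbb R^3$ onto the hyperplane

$$
w^\top\tau=c_1u. \tag{3}
$$

Let $\Gamma=R^\top e_3$, so that $\dot\Gamma=\Gamma\times\Omega$. The reduced state $\xi=(\Gamma,\Omega)\in\mathbb S^2\times\mathbb R^3$ is driven by $f$ alone. The body point with coordinates $d$ has position $y=p+Rd$. Its acceleration in the body frame is

$$
a:=R^\top\ddot y=g\Gamma-\frac um e_3+\dot\Omega\times d+\Omega\times(\Omega\times d). \tag{4}
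$$

### A. Relaxed Hover and Its Spin Axis

A *hover* consists of constant thrusts $\bar f$ and a state $\bar\xi=(\bar\Gamma,\sigma\bar\Gamma)$, with $\sigma>0$, such that $\dot\Omega=0$ and $\bar u\bar\Gamma_3=mg$. Write $C=\bar\Gamma_3$ and $S=\sqrt{1-C^2}$ for the cosine and sine of its tilt. By (1),

$$
\bar\tau_1=J_1(k\bar\Omega_1+\mu\bar\Omega_2\bar\Omega_3),\quad \bar\tau_2=J_1(k\bar\Omega_2-\mu\bar\Omega_1\bar\Omega_3),\quad \bar\tau_3=kJ_3\bar\Omega_3. \tag{5}
$$

Substitution in (4) shows that $a=0$ at every point of the *spin axis*

$$
d_\rho=-L_0(e_3+\rho\bar\Gamma),\qquad \rho\in\mathbb R,\qquad L_0=\frac{g}{\sigma^2C}. \tag{6}
$$

This axis passes at distance $L_0S$ from the CoM. The *height* of $d_\rho$ above the CoM, measured along the thrust direction, is $L=L_0(1+C\rho)$.

**Assumption 1.** The hover satisfies

- **A1** $0<\bar f_i<f_{\max}$ for $i=1,3,4$, and
- **A2** $0<\bar\tau_2\le c_2J_3\sigma^2/4$.

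From (5), $J_1(k^2+\mu^2\bar\Omega_3^2)\bar\Omega_2=\mu\bar\Omega_3\bar\tau_1+k\bar\tau_2$. Assumption 1 therefore gives $\bar\Gamma_2>0$ and $0<C<1$. The next lemma shows that A2 only selects among hovers and places no further restriction on the vehicle.

**Lemma 1.** If some hover satisfies A1, then some hover satisfies Assumption 1. If $f_{\max}>mg/2$, there are hovers satisfying Assumption 1 with $\bar\Gamma_1=0$ and with $S$ and $L_0S$ arbitrarily small.

*Proof.* Fix $f_4>0$ and put $\Sigma=f_1+f_3$ and $\Delta=f_3-f_1$. By (5), these thrusts define a hover exactly when $\Sigma>\max\{f_4,\,mg-f_4\}$ and

$$
\ell^2(f_4^2+\Delta^2)=J_1^2\Omega_3^2(k^2+\mu^2\Omega_3^2)\Big[\Big(\frac{\Sigma+f_4}{mg}\Big)^2-1\Big],\qquad \Omega_3=\frac{c_d(\Sigma-f_4)}{kJ_3}.
$$

On this range of $\Sigma$, the right side increases from $0$ to $\infty$. Hence $\Sigma$ is a continuous increasing function of $|\Delta|$. Starting from a hover that satisfies A1, setting $\Delta=0$ preserves A1. A small $\Delta>0$ then gives A2 as well.

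For the second claim, take $\bar\Gamma=(0,S,C)$. Then (3) becomes

$$
\mu J_1SC\sigma^2+c_2J_3kC\sigma=c_1mg/C.
$$

As $S\downarrow0$, its positive root tends to $\omega:=c_dmg/(kJ_3)$. By (5), $\bar\tau_1$ and $\bar\tau_2$ tend to zero through positive values, and $\bar f_1,\bar f_3\to mg/2$. ∎

## III. Problem Formulation

We first show why the output has to be moved.

**Proposition 1.** Suppose the thrusts are measurable, bounded and nonnegative, $\Omega_3>0$, and the CoM stays on a horizontal line with horizontal unit normal $n$. Between any two instants at which $Re_1\perp n$, the CoM acceleration is constant.

*Proof.* Vertical balance gives $u\Gamma_3=mg$, so $u>0$. Lateral balance then gives $Re_3\perp n$. Write $R^\top n=(\sin\psi,\cos\psi,0)$. Differentiating shows that $\dot\psi=\Omega_3$ and that $(\Omega_1,\Omega_2)=\varpi(\sin\psi,\cos\psi)$ for a scalar $\varpi$. The first torque equation in (1) becomes

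$$
\ell f_4/J_1=(\dot\varpi+k\varpi)\sin\psi+(1+\mu)\varpi\dot\psi\cos\psi .
$$

Consequently

$$
\frac{d}{dt}\Big(e^{kt}\varpi\sin\psi\,|\sin\psi|^\mu\Big)=e^{kt}|\sin\psi|^\mu\,\frac{\ell f_4}{J_1}\ge0 .
$$

The differentiated quantity vanishes at both instants, and hence between them. The zeros of $\sin\psi$ are isolated, so $\varpi\equiv0$. Thus $Re_3$ and $u$ are constant. ∎

Such instants recur every half turn. If the vehicle keeps turning, then after the first of them no controller can change a bounded CoM speed along the line.

Now fix a hover satisfying Assumption 1 and a point $d=d_\rho$. Let the path $\mathcal C$ be a smooth embedded closed curve or a straight line. It has arc-length parameterization $\gamma(s)$, tangent $T=\gamma'$ and maximal curvature $\kappa$. Choose a smooth orthonormal normal frame $N_1,N_2$, constant in the case of a line. Near $\mathcal C$, write

$$
y=\gamma(s)+h_1N_1(s)+h_2N_2(s),\qquad z^\perp=(h_1,h_2,\dot h_1,\dot h_2).
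$$

The path-following manifold is $\{z^\perp=0\}$. For a $C^1$ speed command $v_d(t)$, define

$$
X=(\tilde\xi,\ \dot s-v_d)\in\mathbb R^6,\qquad a_*=\sup_{t\ge0}\big(\kappa v_d^2+|\dot v_d|\big),
$$

where $\tilde\xi$ denotes local coordinates of $\xi$ centered at $\bar\xi$.

**Problem 1.** Find $\varepsilon>0$ and a smooth static feedback, depending on the state and on $(v_d,\dot v_d)$, that achieves the following goals for all $t\ge0$ whenever

$$
\|X(0)\|+\|z^\perp(0)\|\le\varepsilon\quad\text{and}\quad\sup_{t\ge0}\big(\kappa|v_d|+|\dot v_d|\big)\le\varepsilon .
$$

- **G1** $z^\perp$ tends to zero exponentially.
- **G2** If $z^\perp(0)=0$, then $y(t)\in\mathcal C$.
- **G3** $\|X(t)\|\le Me^{-ct}\big(\|X(0)\|+\|z^\perp(0)\|\big)+Ma_*$, with $c$ and $M$ independent of the initial state and the command.
- **G4** $0<f_i(t)<f_{\max}$ for $i=1,3,4$.

The problem is solved *with exact speed* if, in addition, $|\dot s-v_d|\le Me^{-ct}|\dot s(0)-v_d(0)|$.

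**Remark 1.** The initial heading and the initial position along the path are arbitrary. On a straight line, so is the magnitude of $v_d$. Goal G3 bounds the tilt and the spin as well as the speed error.

## IV. Solution Using a Static Feedback

From here until the end of Section V, time is measured in units of $1/\sigma$ and length in units of $L_0$. We write $\tilde k=k/\sigma$.

Call $d$ *regular* if $d_3\,(w^\top Jd)\neq0$. At a regular point, the affine map $f\mapsto a$ in (4) is invertible. Indeed, suppose $-ue_3/m+(J^{-1}\tau)\times d=0$. The inner product with $d$ gives $u=0$. Then $\tau$ is a multiple of $Jd$, and (3) forces $\tau=0$. Since $d_0$ is regular, at most two points of the spin axis are not.

At a regular point we take $a$ as the new input. We choose it so that

$$
\ddot h_i=-2\dot h_i-h_i\quad(i=1,2),\qquad \ddot s=\dot v_d+\nu, \tag{7}
$$

where $\nu$ is a tangential input still to be designed. Explicitly,

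$$
a=R^\top\Big[\ddot s\Big(T+\sum_i h_iN_i'\Big)+\dot s^2\Big(T'+\sum_i h_iN_i''\Big)+\sum_i\big(2\dot s\dot h_iN_i'+\ddot h_iN_i\big)\Big]. \tag{8}
$$

The state $\xi$ is internal. Let

$$
\delta\dot\xi=A_\rho\,\delta\xi+B_\rho a
$$

be its linearization at $(\xi,a)=(\bar\xi,0)$. The point is *minimum phase* if $A_\rho$ is Hurwitz.

Let $\theta=R^\top T$ be the path tangent seen from the body. The design model for $\nu$ is

$$
\dot X=\mathcal AX+b(\theta)\nu,\qquad \dot\theta=\theta\times\bar\Gamma,\qquad
\mathcal A=\begin{bmatrix}A_\rho&0\\0&0\end{bmatrix},\quad b(\theta)=\begin{bmatrix}B_\rho\theta\\1\end{bmatrix}. \tag{9}
$$

The spin rotates $\theta$, so the single input $\nu$ acts in every horizontal direction in turn.

Split $X=(X_-,X_+)$ into the spectral parts of $\mathcal A$ for the open left and the closed right half plane. Denote the corresponding blocks by $\mathcal A_\pm$ and $b_\pm$. With $\theta_r=\exp(-r\hat{\bar\Gamma})\theta$, define

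$$
W(\theta)=\int_0^\infty e^{-2r}\,e^{-\mathcal A_+r}\,b_+(\theta_r)\,b_+(\theta_r)^\top e^{-\mathcal A_+^\top r}\,dr .
$$

The integral converges and is a quadratic polynomial in $\theta$. The tangential law is

$$
\nu=-b_+(\theta)^\top W(\theta)^{-1}X_+ . \tag{10}
$$

The invertibility of $W$ is established in Lemma 5. At a minimum-phase point we may use instead

$$
\nu=-(\dot s-v_d). \tag{11}
$$

## V. Stability Analysis

The first lemma reduces Problem 1 to the design model. Let

$$
\Theta=\{\theta\in\mathbb S^2:\ \theta^\top\bar\Gamma=T(s)^\top e_3\text{ for some }s\}.
$$

This set is compact.

**Lemma 2.** Let $d_\rho$ be regular. Suppose $\nu(X,\theta)$ is linear in $X$ and $\mathcal V(X,\theta)$ is a positive definite quadratic form in $X$, both smooth in $\theta$ near $\Theta$. If the derivative of $\mathcal V$ along (9) is negative definite for each $\theta\in\Theta$, then (7) and (8) solve Problem 1.

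*Proof.* Let $\|X\|$, $\|z^\perp\|$ and $\varepsilon$ be small. Since $\theta^\top\Gamma=T^\top e_3$, the vector $\theta$ lies in a compact neighborhood of $\Theta$ on which the hypotheses hold uniformly.

On a closed path $v_d$ is bounded, and on a line all primed terms in (8) vanish. In both cases (8) gives

$$
a=\theta\nu+O\big(\|X\|^2+\|z^\perp\|+a_*\big).
$$

Also $\dot\theta=\theta\times\Omega+\dot sR^\top T'$. The true closed loop therefore satisfies

$$
\dot X=\mathcal AX+b\nu+O\big(\|X\|^2+\|z^\perp\|+a_*\big),\qquad \dot\theta=\theta\times\bar\Gamma+O\big(\|X\|+\varepsilon\big).
$$

It follows that

$$
\dot{\mathcal V}\le-c\mathcal V+M\sqrt{\mathcal V}\,\big(\|z^\perp\|+a_*\big)
$$

in a fixed neighborhood of $(X,z^\perp)=0$. By (7), $\|z^\perp(t)\|\le Me^{-ct}\|z^\perp(0)\|$ there. Comparison for $\sqrt{\mathcal V}$ gives G3 for as long as the solution remains in this neighborhood.

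Since $a_*\to0$ as $\varepsilon\to0$, these bounds prevent the solution from leaving when $\varepsilon$ is small. This proves G1–G3. Finally, $\|f-\bar f\|\le M(\|X\|+\|z^\perp\|+a_*)$, so A1 gives G4. ∎

### A. The Linearized Internal Dynamics

Let $(\mathbf i,\mathbf j,\bar\Gamma)$ be the right-handed orthonormal basis for which $e_3=S\mathbf i+C\bar\Gamma$. Write $R=\bar R(t)\exp\hat\eta$, where $\bar R(t)$ is the hover attitude, and set

$$
\eta=\eta_1\mathbf i+\eta_2\mathbf j+\eta_3\bar\Gamma,\qquad \zeta=S\eta_3-C\eta_1,\qquad U=\delta u/\bar u .
$$

We use $(\eta_1,\eta_2,\zeta)$ as coordinates of $\eta$. Let $\lambda$ stand for $d/dt$ and put $D=\lambda+\hat{\bar\Gamma}$. To first order, $\delta\Gamma=\bar\Gamma\times\eta$ and $\delta\Omega=D\eta$. Differentiating $y=p+Rd_\rho$ twice in the rotating frame $\bar R$ gives

$$
-a=Ue_3+(D^2+1)(\eta\times e_3)+\rho D^2(\eta\times\bar\Gamma).
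$$

In the basis $(\mathbf i,\mathbf j,\bar\Gamma)$ we have $\eta\times e_3=(C\eta_2,\zeta,-S\eta_2)$ and $\eta\times\bar\Gamma=(\eta_2,-\eta_1,0)$. Hence

$$
\begin{aligned}
-\mathbf i^\top a&=2\rho\lambda\eta_1+[C\lambda^2+\rho(\lambda^2-1)]\eta_2-2\lambda\zeta+SU,\\
-\mathbf j^\top a&=-\rho(\lambda^2-1)\eta_1+2(C+\rho)\lambda\eta_2+\lambda^2\zeta,\\
-\bar\Gamma^\top a&=-S(\lambda^2+1)\eta_2+CU .
\end{aligned} \tag{12}
$$

The only other restriction on a motion is (3). With the components of $\delta\Omega$ taken along $e_1,e_2,e_3$, it linearizes to

$$
(\lambda+\tilde k)(J_1\delta\Omega_1+c_2J_3\delta\Omega_3)+\mu J_1(C\delta\Omega_2+\bar\Gamma_2\delta\Omega_3)-c_0U=0, \tag{13}
$$

where

$$
c_0=\tilde k(J_1\bar\Gamma_1+c_2J_3C)+\mu J_1C\bar\Gamma_2=c_1\bar u/\sigma^2>0 .
$$

For a pure yaw perturbation $\eta=\phi e_3$ with $U=0$, we have $\delta\Omega=(\bar\Gamma_2,-\bar\Gamma_1,\lambda)\phi$. By (5), the left side of (13) then equals $c_2J_3Y(\lambda)\phi$, where

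$$
Y(\lambda)=\lambda^2+\Big(\tilde k+\frac{\bar\Gamma_2}{c_2}\Big)\lambda+\frac{\bar\tau_2}{c_2J_3\sigma^2}. \tag{14}
$$

By Assumption 1, the roots of $Y$ have negative real parts, and their imaginary parts have modulus less than $1/2$.

**Lemma 3.** At every regular point, the system $\delta\dot\xi=A_\rho\delta\xi+B_\rho a$ is stabilizable by inputs $a\perp\bar\Gamma$.

*Proof.* Represent the initial state by $(\eta(0),\dot\eta(0))$. Choose smooth functions $\eta_2$ and $\zeta$ that match these data and vanish for $t\ge1$. Define $U$ by the last line of (12) with $\bar\Gamma^\top a=0$.

Next solve (13) for $\eta_1$. This is a linear differential equation with characteristic polynomial $Y$, and its forcing vanishes for $t\ge1$. Thus $(\eta,\dot\eta)\to0$. The first two lines of (12) give the input that produces this motion. Every initial state can therefore be steered asymptotically to zero. ∎

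To find the spectrum of $A_\rho$, put

$$
q=\lambda^2+1,\qquad H=\rho+1/C,\qquad V=Hq+3C .
$$

Direct substitution shows that the right sides of (12) vanish on the vector

$$
\begin{gathered}
\eta_1=-\lambda(V+2\rho),\qquad \eta_2=2\rho,\qquad U=2\rho Sq/C,\\
\lambda\zeta=-\rho\big[4(C+\rho)+(\lambda^2-1)(V+2\rho)\big].
\end{gathered} \tag{15}
$$

Its angular velocity is

$$
\delta\Omega=(\lambda\eta_1-\eta_2)\,\mathbf i+(\lambda\eta_2+\eta_1)\,\mathbf j+\frac{\lambda\zeta+C\lambda\eta_1}{S}\,\bar\Gamma . \tag{16}
$$

Let $P_\rho(\lambda)$ be $-S/(c_2J_3)$ times the left side of (13), evaluated on (15) and (16). It is a polynomial in $(\lambda,\rho)$.

**Lemma 4.** At every regular point, $P_\rho$ is a nonzero constant multiple of $\det(\lambda I-A_\rho)$.

*Proof.* Consider (12) and (13), with $a=0$, as a $4\times4$ polynomial system in $(\eta_1,\eta_2,\zeta,U)$. By regularity it can be solved for $(\ddot\eta,U)$. Its determinant is therefore a nonzero multiple of the characteristic polynomial of the $(\eta,\dot\eta)$-dynamics.

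The map $(\eta,\dot\eta)\mapsto\delta\xi$ is onto, and its kernel is spanned by the constant solution $\eta=\bar\Gamma$. So that characteristic polynomial is $\lambda\det(\lambda I-A_\rho)$.

The minor of (12) in the columns $(\eta_1,\zeta,U)$ equals $2C\rho\lambda$. For $\rho\lambda\ne0$, the cofactors of the row (13) thus span the kernel of (12). Comparing $\eta_2$-components shows that they form $\pm C\lambda$ times the vector (15). Expansion along the row (13) gives the determinant $\pm(Cc_2J_3/S)\,\lambda P_\rho(\lambda)$. This polynomial identity extends to $\rho\lambda=0$. ∎

### B. Path Invariance along the Spin Axis

**Lemma 5.** For all but finitely many $\rho$, the point $d_\rho$ is regular and $W(\theta)$ is positive definite for every unit vector $\theta\neq\pm\bar\Gamma$.

*Proof.* We first show that the following holds for all but finitely many $\rho$:

$$
\text{the numbers }\ \lambda+ni,\quad \lambda\in\operatorname{spec}A_\rho,\quad n\in\{-1,0,1\},\ \text{ are distinct and nonzero.} \tag{17}
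$$

At a regular point, (17) can fail only if one of four polynomials in $\rho$ vanishes. They are $P_\rho(0)$, $P_\rho(i)$, and the resultants of $P_\rho(\lambda)$ with $P_\rho(\lambda+i)$ and with $P_\rho(\lambda+2i)$. It suffices to show that none of them is identically zero.

At $\rho=0$, the vector (15) is $\eta=-\lambda Ve_3/S$, $U=0$. Hence

$$
P_0(\lambda)=C^{-1}\lambda\,(\lambda^2+1+3C^2)\,Y(\lambda).
$$

We have $1<\sqrt{1+3C^2}<2$. Together with the location of the roots of $Y$, this shows that no root of $P_0$ equals $i$ and that no two roots differ by $i$ or $2i$. This settles the last three polynomials.

At $\lambda=0$, equations (15) and (16) give $\delta\Omega=-\rho^2\bar\Gamma/S+O(\rho)$ and $U=O(\rho)$ as $\rho\to\infty$. The coefficient of $\rho^2$ in $P_\rho(0)$ is therefore

$$
\frac{c_0+\mu J_1C\bar\Gamma_2}{c_2J_3}>0 .
$$

This proves the claim about (17).

Now fix a regular $\rho$ satisfying (17), and suppose $W(\theta)$ is singular. Then there is a nonzero pair $(l,l_0)$, with $l$ a row vector in the left spectral subspace of $A_\rho$ for the closed right half plane, such that

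$$
l\,e^{-A_\rho r}B_\rho\theta_r+l_0=0\qquad\text{for all }r\ge0 .
$$

Write $\theta_r=\theta^0+\theta^+e^{ir}+\theta^-e^{-ir}$. Since $\theta\ne\pm\bar\Gamma$, the vectors $\theta^\pm$ span the complexification of $\bar\Gamma^\perp$.

By (17), the three resulting exponential polynomials and the constant $l_0$ have pairwise disjoint sets of exponents. Each of them must therefore vanish. Thus $l_0=0$, and $le^{-A_\rho r}B_\rho a\equiv0$ for every $a\perp\bar\Gamma$. Lemma 3 forces $l=0$, a contradiction. ∎

**Theorem 1.** Consider the vehicle (1), (2) and a hover satisfying Assumption 1. There is a finite subset of the spin axis, independent of the path, with the following property. For every other point of the axis, and every smooth embedded closed curve or straight line without vertical tangents, the feedback (7), (8), (10) solves Problem 1.

*Proof.* Exclude the finite set of Lemma 5. The path has no vertical tangent, so $\pm\bar\Gamma\notin\Theta$, and $W$ is positive definite near $\Theta$. Along $\dot\theta=\theta\times\bar\Gamma$, a shift of the integration variable gives

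$$
\dot W=2W+\mathcal A_+W+W\mathcal A_+^\top-b_+b_+^\top .
$$

Under (9) and (10), the function $\mathcal V_+=X_+^\top W^{-1}X_+$ therefore satisfies

$$
\dot{\mathcal V}_+=-2\mathcal V_+-\nu^2 .
$$

Let $Q$ solve $\mathcal A_-^\top Q+Q\mathcal A_-=-I$. On $\Theta$,

$$
\frac d{dt}X_-^\top QX_-\le-\|X_-\|^2+M\|X_-\|\,\|X_+\| .
$$

For large $M_0$, the form $\mathcal V=X_-^\top QX_-+M_0\mathcal V_+$ meets the hypotheses of Lemma 2. ∎

**Remark 2.** If $f_{\max}>mg/2$, Lemma 1 and Theorem 1 provide such points arbitrarily close to the CoM, although $\varepsilon$ depends on the point. An arbitrarily small change of the output thus removes the obstruction of Proposition 1.

### C. The Critical Height for Exact Speed

The law (10) perturbs the speed in order to damp the wobble. We now determine when this can be avoided. Consider hovers with $\bar\Gamma=(0,S,C)$, whose axes lie in the plane containing the thrust direction and the failed arm. Define

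$$
\chi=\frac{J_1S}{c_2J_3},\qquad K=\tilde k+2\mu\chi,\qquad \beta=\mu\chi C^2-\tilde kS^2 .
$$

**Theorem 2.** Let the hover satisfy Assumption 1, $\bar\Gamma_1=0$, $3C^2\ge1$ and $\beta\ge0$. Let $\mathcal C$ be any smooth embedded closed curve or straight line, with vertical tangents allowed. For the point of the spin axis at height $L$, the following are equivalent.

1. Problem 1 can be solved with exact speed.
2. The point is regular and minimum phase.
3. $L>L_*$, where

$$
L_*=\frac{g}{\sigma^2C}\,\max\Big\{1,\ C^2+\frac{2\beta}{K}\Big\}. \tag{18}
$$

*Proof.* Here $d_1=0$, so the point is regular exactly when $L\neq0$.

*(2) implies (1).* Under (11), the model (9) is a cascade of two time-invariant Hurwitz systems with bounded coupling $-B_\rho\theta$. A weighted sum of their quadratic Lyapunov functions satisfies Lemma 2 on all of $\mathbb S^2$. By (7) and (11), the speed error is $e^{-t}$ times its initial value.

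*(1) implies (2).* Take $v_d\equiv0$, and start with $y\in\mathcal C$, $\dot y=0$ and any $\xi$ near $\bar\xi$. Then $y$ must stay constant, so $a\equiv0$.

If $L=0$, equation (4) gives $d^\top a=g\,d^\top\Gamma-\|\Omega\times d\|^2$ for every input. This quantity vanishes at $\bar\xi$. It becomes nonzero when $\Omega$ is slightly rescaled, because $\bar\Gamma\times d\ne0$. Hence $L\neq0$.

The condition $a\equiv0$ now determines $f$, and G3 says that the resulting dynamics of $\xi$ are exponentially stable. Their linearization $A_\rho$ is therefore Hurwitz [14, Cor. 4.3].

*(2) is equivalent to (3).* In body coordinates, $\mathbf i=(0,-C,S)$ and $\mathbf j=e_1$. Equations (15) and (16) give

$$
\delta\Omega_1=-\lambda V,\qquad \delta\Omega_2=-\rho\big[(q-2)V+2\rho q+2C\big],\qquad S\delta\Omega_3=C\delta\Omega_2-\lambda^2V-2\rho q .
$$

Put $Z=Hq$, so that $V=Z+3C$. Using $1+C\rho=CH$, we obtain

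$$
G:=-S\delta\Omega_3=(CZ-1)V-4C^2\rho .
$$

Since $c_0=c_2J_3C(\tilde k+\mu\chi)$, substitution in (13) gives

$$
P_\rho=(\lambda+\tilde k)(G+\chi\lambda V)+\mu\chi(2G-\lambda^2V-2\rho q)+2\rho(\tilde k+\mu\chi)S^2q .
$$

Thus $P_\rho=\lambda F(q)+E(q)$, with the quadratics

$$
F=(CZ-1+\chi\tilde k)(Z+3C)-4C^2\rho,\qquad E=KG+\chi(1-\mu)(q-1)V-2\beta\rho q .
$$

Condition A2 reads $0<\chi\tilde k\le1/4$. At a regular point, $F$ has positive leading coefficient $CH^2$.

We apply the Hermite–Biehler interlacing theorem [15, Ch. XV]. In the present variables, it states that $P_\rho$ is Hurwitz if and only if $F$ has real roots $q_-<q_+<1$ and

$$
E(1)>0,\qquad E(q_+)<0,\qquad E(q_-)>0 . \tag{19}
$$

At a root of $F$ we have $G=-\chi\tilde kV$, and so

$$
E=-\chi\big[K\tilde k+(1-\mu)(1-q)\big]V-2\beta\rho q . \tag{20}
$$

The square bracket is positive for $q<1$. At $q=1$ we have $G=C\rho(H-C)$. Since $CH=L/L_0$, this gives

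$$
E(1)=K\rho\Big(\frac L{L_0}-C^2-\frac{2\beta}K\Big). \tag{21}
$$

There are four cases.

*Case $L>L_0$.* Here $\rho>0$ and $H>C$. The quadratic $F$ is negative at $Z=-3C$ and at $Z=0$, and it is positive at $q=1$. Hence

$$
q_-<-3C/H<0<q_+<1 .
$$

Both $V$ and $q$ are negative at $q_-$ and positive at $q_+$. By (20), the last two conditions in (19) hold. By (21), the first holds exactly when $L/L_0>C^2+2\beta/K$.

*Case $L=L_0$.* Here $\rho=0$, so $E(1)=0$ and (19) fails.

*Case $0<L<L_0$.* Here $\rho<0<H$. Real roots of $F$, if there are any, satisfy $-3C<Z<(1-\chi\tilde k)/C$, so $V>0$ at both. Their sum in the variable $Z$ is $-(3C^2-1+\chi\tilde k)/C<0$, so $q_-<0$. Then (20) gives $E(q_-)<0$, and (19) fails.

*Case $L<0$.* Here $\rho<-1/C$, and

$$
\min_ZF=-\frac{(3C^2+1-\chi\tilde k)^2}{4C}-4C^2\rho>\frac{16C^2-(3C^2+1)^2}{4C}\ge0 .
$$

The last inequality holds because $4C-3C^2-1=(1-C)(3C-1)\ge0$. Thus $F$ has no real root, and $P_\rho$ is not Hurwitz.

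Together, the four cases give (18). ∎

**Remark 3.** Since $2\beta/K<C^2$, we have $L_0\le L_*<2L_0$. The small-tilt hovers of Lemma 1 satisfy the hypotheses of Theorem 2, and along them $L_*\to g/\omega^2$.

The length $L_0$ has a mechanical meaning. When $d_0$ is held fixed, (1) makes the CoM swing beneath it as an undamped spherical pendulum of length $L_0$. The hover is a conical motion of that pendulum.

In summary, Theorem 1 achieves G1–G4 at all but finitely many points of the spin axis. Under the hypotheses of Theorem 2, the speed can also be prescribed exactly above the height $L_*$. At or below that height, every solution of Problem 1 must give up exact speed.

## VI. Numerical Example

We evaluate the formulas for the vehicle of [1], which has $m=3$ kg, $J=\mathrm{diag}(0.03,0.03,0.06)$ kg·m², $\ell=0.2$ m and $c_d=0.01$ m. We take $g=9.81$ m/s² and the hover with $\bar\Gamma_1=0$ and $S=0.2$, so that $\mu=1$ and $\chi=0.01$. The first row uses the damping of [1], and the second a lighter one. The entries come from (3), (5), (6) and (18), not from a simulation.

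| $k$ (s⁻¹) | $\sigma$ (rad/s) | $(\bar f_1,\bar f_3,\bar f_4)$ (N) | $\beta$ | $L_0S$ (cm) | $L_0$ (cm) | $L_*$ (cm) |
|---|---|---|---|---|---|---|
| 1 | 4.87 | (14.60, 14.74, 0.70) | 0.0014 | 8.4 | 42.2 | 42.2 |
| 0.2 | 14.72 | (11.79, 11.88, 6.37) | 0.0091 | 0.92 | 4.6 | 6.9 |

Both hovers satisfy the hypotheses of Theorem 2 when $f_{\max}>\bar f_3$, and each branch of the maximum in (18) occurs. In the second row, Theorem 1 applies to points within 1 cm of the CoM. Exact speed is available from a height of 7 cm.

This hover is feasible with $f_{\max}=12$ N. Holding the CoM at rest forces $Re_3=e_3$, hence $f_4=0$ and $f_1=f_3=mg/2\approx14.7$ N. An off-center point can therefore follow paths exactly on a vehicle too weak to hold its CoM still.

## VII. Conclusions

For an axisymmetric quadrotor with one failed rotor, exact path invariance is compatible with positive thrusts once the output is moved to the spin axis of a suitable hover. Near that hover, all but finitely many points of the axis can follow any smooth closed or straight path without vertical tangents under gentle commands. For moderate tilts in the plane of the failed arm, the points that can also follow the speed exactly are those above the height (18). The spin-up transient, motor dynamics and translational drag are not treated here.
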